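# Tight Worst-Case Bounds for Continuous Load Balancing by Fair Pairwise Deals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A load transfer between neighbors is *fair* if it moves at most half of their load difference, from the more loaded node to the less loaded one. Using such transfers, the single proposal algorithm of Dinitz, Dolev and Kumar reduces the discrepancy from $K$ to $\epsilon$ in $O(nD\log(nK/\epsilon))$ rounds, where $n$ is the number of nodes and $D$ is the diameter. We determine how far this bound can be improved when each round consists of fair transfers along a matching, chosen with full knowledge of the graph and the loads. For continuous loads, $\epsilon\le K/10$, and connected graphs with at most $n$ nodes and diameter at most $D$, where $3\le D<n$, the optimal worst-case time is $\Theta(nD+D^2\log(K/\epsilon))$. Among graphs with at least five nodes, only paths, cycles and stars force an unbounded dependence on $K/\epsilon$. On all the others, every state can be balanced *exactly*, and the optimal worst-case time for this is $\Theta(nD+D^2\log D)$. On these graphs, integer loads can be made 1-Balanced in a number of rounds independent of $K$. The lower bounds hold even for centralized algorithms. The matching upper bounds use global information.

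## 1 Introduction

In the load balancing problem, each node of a connected undirected graph holds a load, and load is moved over edges in order to make the loads equal. Loads are real numbers in the *continuous* setting and integers in the *discrete* one. The *discrepancy* of a state is its maximal load minus its minimal load. A state is *1-Balanced* if the loads of neighbors differ by at most 1. We write $n$ for the number of nodes, $D$ for the diameter, and $K$ for the initial discrepancy.

Dinitz, Dolev and Kumar [1] gave deterministic algorithms for general graphs that are based on short deals between neighbors. They call a transfer of load $l$ from $u$ to $v$ *fair* if $load(u)-load(v)\ge 2l$. In a round of their *single proposal* algorithms, every node sends at most one fair transfer and receives at most one. Fairness makes these algorithms monotonic, so they can be stopped at any time, and it also drives their analysis. The continuous algorithm reaches discrepancy $\epsilon$ in $O(nD\log(nK/\epsilon))$ rounds. The discrete one reaches a 1-Balanced state in $O(nD\log(nK/D)+nD^2)$ rounds.

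The authors of [1] expect that deal-agreement algorithms admit better time bounds. This raises the following questions about fair deals.

- Is the factor $nD$ necessary, however well the deals are chosen?
- Must this factor be paid again for each bit of precision?
- Must the time depend on the precision at all?

We call a sequence of rounds, each consisting of fair transfers along a matching, a *schedule*. A single proposal round splits into two such rounds, so lower bounds for schedules apply to all single proposal algorithms with fair transfers. The *fork* is the five-node tree with edges $pq,qc,ca,cb$; its *center* is $c$. A connected graph is *forked* if it contains the fork as a subgraph. For $n\ge5$, every connected graph other than the path, the cycle and the star is forked.

We prove the following results. In the first two, loads are continuous, $n\ge 10$, $3\le D<n$, and $\epsilon\le K/10$. The worst case is taken over graphs with *at most* $n$ nodes and diameter *at most* $D$.

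- On connected graphs, the optimal worst-case number of rounds for reaching discrepancy $\epsilon>0$ is
$$\Theta\big(nD+D^2\log(K/\epsilon)\big).$$
- On forked graphs it is
$$\Theta\big(nD+D^2\log\min\{D,K/\epsilon\}\big).$$
This includes $\epsilon=0$, so *exact* balancing takes $\Theta(nD+D^2\log D)$ rounds.
- A connected graph with $n\ge5$ can be balanced exactly from every state if and only if it is not a path, a cycle or a star.
- In the discrete setting, a forked graph can be made 1-Balanced in $O(nD\log n+nD^2)$ rounds, for every $K$. On paths, cycles and stars with $n\ge5$, no bound independent of $K$ exists.

*Remark.* Our schedules depend on the whole graph and on the initial state, so they are not local in the sense of [1]. With unique identifiers and unbounded messages, all nodes can learn this input in $O(D)$ communication rounds and compute the same schedule. We assume exact arithmetic, and our constants are large. The lower bounds do not cover unfair transfers, or rounds in which a node deals with many neighbors.

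Compared with the bound of [1], the factor $nD$ is necessary, but it has to be paid only once. Each further bit of precision costs $O(D^2)$ rounds. On a forked graph, the bits after the first $O(\log D)$ cost nothing. For example, a path may never become balanced. After one leaf is attached to an inner node of a long path, $O(n^2\log n)$ rounds always suffice.

**Organization of the paper.** Section 1.1 gives the intuition and Section 1.2 reviews related work. Section 2 collects basic properties of schedules. Section 3 proves the lower bounds. Sections 4 and 5 present and analyze the approximate and the exact algorithm. Section 6 concludes.

### 1.1 Approaching the Average vs Reaching It

Consider a path of three nodes, with loads measured relative to the average. From $(1,0,-1)$, the loads stay sorted and no transfer reduces the discrepancy by more than half. Balance is never reached. From $(1,-2,1)$, two fair transfers suffice:
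$$(1,-2,1)\to(0,-1,1)\to(0,0,0).$$
A node can land on the average only by dealing with a neighbor on the other side of the average.

A fast schedule therefore keeps some nodes far from the average on purpose, as *reserves*. A node of degree three that has a high and a low reserve as neighbors can take any sequence of small values. A suitable oscillating sequence brings a whole path, attached at its third edge, exactly to the average. We have to show that reserves can be created from any state, that they can be removed at the end, and that all this fits in the optimal time.

### 1.2 Related Work

**Deal-agreement and matching algorithms.** The journal version [2] of [1] extends the same bounds to dynamic graphs. Gilbert et al. [5] independently analyzed essentially the same continuous algorithm. Their work builds on M. Dinitz et al. [3], who proved an $\Omega(n^2)$ lower bound for matching-based algorithms in dynamic graphs. For random or periodic matchings on static graphs, Berenbrink et al. [16] reach discrete discrepancy 3 within the spectral time bound, which grows with $K$.

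**Lower bounds.** Our schedules are the *match-and-balance* algorithms of Feuilloley, Hirvonen and Suomela [4]. They proved that such algorithms need $\Omega(K^2)$ rounds to make a long path 1-Balanced, even if an oracle supplies the matchings. They also used two trees joined by an edge as a bottleneck. Like their proof for paths, our Lemma 4 compares the total movement of load with the movement that the rounds allow. Olshevsky and Tsitsiklis [14] proved an $\Omega(n^2\log(1/\epsilon))$ bound on the path for a class of memoryless local averaging rules.

**Finite-time averaging.** Shi et al. [15] showed that exact pairwise averaging can balance all states in finite time only if $n$ is a power of two, even in a complete graph. Finite-time schemes for general graphs are known when exchanges need not be fair [10], or when steps need not conserve load [8].

Fair transfers also appear as the water transport of Häggström and Hirscher [7] and as the quasi-edge-sharing moves of Gollin et al. [6]. These works study how much load can be brought to one node. In [6], equalizing a connected set is a separate move, which edge moves approximate in the limit. Theorem 4 shows that on a forked set, boundedly many fair transfers perform this move exactly.

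**Borrowed techniques.** Lemma 2 combines the path argument of [1, Lemma 2] with Nash's method [13]. Lemma 11 is a discrete version of the flatness method for controlling the heat equation [11, 12]. Its cut-off function is the classical convolution of boxes [9].

| Source | Graphs | Final discrepancy | Rounds (continuous loads) | Local |
|---|---|---|---|---|
| [1, 2] | connected | $\epsilon$ | $O(nD\log(nK/\epsilon))$ | yes |
| Theorems 1, 3 | connected | $\epsilon$ | $\Theta(nD+D^2\log(K/\epsilon))$ | no |
| Theorems 1, 4 | forked | $0$ | $\Theta(nD+D^2\log D)$ | no |
| Theorem 2 | paths, cycles, stars, $n\ge5$ | $0$ | impossible in the worst case | n/a |

## 2 Fair Schedules

A state is a vector $x\in\mathbb R^V$. For a set of nodes $U$, let $x(U)=\sum_{v\in U}x_v$. We identify subtrees with their node sets.

A fair transfer over $uv$ replaces $(x_u,x_v)$ by
$$\big((1-\theta)x_u+\theta x_v,\ \theta x_u+(1-\theta)x_v\big),\qquad 0\le\theta\le 1/2.$$
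Fairness is invariant under shifting, scaling and negating the state. We usually shift the average to 0. We use three facts freely.

- The maximal load never increases and the minimal load never decreases. In particular, the unshifted loads stay non-negative.
- For any $\mu$, a fair transfer of $l$ does not increase $\sum_v|x_v-\mu|$. It decreases $\sum_v(x_v-\mu)^2$ by $2l(x_u-x_v-l)\ge2l^2$.
- A round stays fair if all its amounts are multiplied by a factor in $[0,1]$. So if a schedule changes the sign of $x(U)$, it can be *interrupted* in a state with $x(U)=0$.

**Lemma 1.** *A single proposal round with fair transfers can be executed as two rounds of a schedule.*

*Proof.* The non-zero transfers form node-disjoint directed paths, since the loads strictly decrease along them. Execute the odd edges of each path first and the even edges second. The first round can only increase the load difference on an even edge. ∎

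Let $W$ be a tree with diameter at most $d$ and discrepancy $k$. On the path between a most loaded and a least loaded node, the squared load differences sum to at least $k^2/d$. One of the two alternating matchings of this path carries at least half of that sum. A *greedy round* on $W$ averages the loads over each edge of this matching. It decreases $\sum_W(x_v-\mu)^2$ by at least $k^2/(4d)$.

**Lemma 2.** *Let $W_1\supseteq\dots\supseteq W_t$ be trees of diameter at most $d$, let $\sum_{W_1}|x_v-\mu|\le N$, and let $\delta>0$. Suppose that for $i=1,\dots,t$ we execute a greedy round on $W_i$, followed by arbitrary fair transfers inside $W_i$. Suppose that before the $i$-th greedy round, $W_i$ has discrepancy at least $\delta$ and $\mu$ lies between its extreme loads. Then $t\le 8dN/\delta+1$.*

*Proof.* Let $k_i$ be the discrepancy of $W_i$ and let $\Phi_i=\sum_{W_i}(x_v-\mu)^2$, both taken before the $i$-th greedy round. Let $\Phi_{t+1}$ be the final value on $W_t$. Then
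$$\Phi_i\le k_iN,\qquad \Phi_{i+1}\le\Phi_i-k_i^2/(4d).$$
Hence $1/\Phi_{i+1}\ge1/\Phi_i+1/(4dN^2)$. After $\lceil4dN/\delta\rceil$ greedy rounds we have $\Phi\le N\delta$. Every later one decreases $\Phi$ by at least $\delta^2/(4d)$, so at most $4dN/\delta$ more are possible. ∎

The *deviation* of $W$ is $\sum_W|x_v-\mu|$, where $\mu$ is the average load on $W$. Applying Lemma 2 with $\delta=N/(2|W|)$ shows that, for $d\ge1$, the deviation can be halved in $17|W|d$ rounds.

**Lemma 3.** *In a tree that is not a star, every node of degree at least 3 is the center of a fork. A connected graph with $n\ge5$ is forked if and only if it is not a path, a cycle or a star. A forked graph has a forked spanning tree of diameter at most $2D+3$.*

*Proof.* In a tree that is not a star, some neighbor of the given node has a further neighbor. This gives the fork.

Paths, cycles and stars contain no fork. Any other connected graph has a node $c$ of degree at least 3. Take a spanning tree containing all edges at $c$. If this tree is not a star, it is forked. If it is a star, the graph has an additional edge $pq$. This edge, $c$, and two other leaves form a fork.

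For the last claim, extend a fork to a spanning tree by breadth-first search from its five nodes. ∎

## 3 Lower Bounds

### 3.1 Brooms and Paths

**Lemma 4.** *Let $n\ge10$ and $3\le D<n$. There is a forked tree with $n$ nodes and diameter at most $D$, and a state with discrepancy $K$, from which reaching discrepancy $K/10$ takes at least $nD/150$ rounds.*

*Proof.* Let $h=\max\{2,\lfloor D/2\rfloor\}$ and $q=\lfloor(n-h)/2\rfloor$. Then $h\ge D/3$ and $q\ge n/5$. Take a path of $h$ nodes with load 0. Attach $q$ leaves with load $K/2$ to its left end and $q$ leaves with load $-K/2$ to its right end. If one node remains, add it as a left leaf with load 0.

Let $\psi$ equal $(h+1)/2$ on the left leaves and decrease by 1 along every edge going right. Then $\psi=-(h+1)/2$ on the right leaves. Put $F=\sum_v\psi_vx_v$.

Initially $F\ge nK(h+1)/10$. At the end all $|x_v|\le K/10$, so $F\le nK(h+1)/20$. A transfer of $l$ changes $F$ by $\pm l$. Hence the transferred amounts sum to at least $nKh/20$.

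Their squares sum to at most $nK^2/8$, because initially $\sum_v x_v^2\le nK^2/4$. Every edge touches the path, so $t$ rounds contain at most $th$ transfers. By the Cauchy–Schwarz inequality,
$$(nKh/20)^2\le th\cdot nK^2/8.$$
Thus $t\ge nh/50\ge nD/150$. ∎

**Lemma 5.** *Let $G$ be a path $v_1,\dots,v_h$, $h\ge4$, with $r\ge0$ leaves attached to $v_h$. There is a state with discrepancy $K$ such that any schedule reaching discrepancy $\epsilon$ in $t$ rounds satisfies*
$$e^{-\pi^2t/h^2}\le \pi\epsilon/K+5r/h.$$

*Proof.* Give load $K/2$ to the first $\lfloor h/2\rfloor$ path nodes, load $-K/2$ to the last $\lfloor h/2\rfloor$, and load 0 to all other nodes. Let $S_i=x_{v_1}+\dots+x_{v_i}$. We claim that after $t$ rounds,
$$S_i\ \ge\ \frac{Kh}{2\pi}\cos^t\!\Big(\frac\pi h\Big)\sin\Big(\frac{\pi i}h\Big)-\frac{rK}2\qquad(0\le i\le h).$$

For $t=0$ this holds because $S_i=\frac K2\min\{i,h-i\}$. It always holds for $i=0$. It always holds for $i=h$, since $-S_h$ is the total load of the $r$ attached leaves. For $0<i<h$, a round replaces $S_i$ by
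$$(1-2\theta)S_i+\theta(S_{i-1}+S_{i+1})$$
for some $\theta\in[0,1/2]$. The coefficients are non-negative and sum to 1. They multiply the sine term by $1-2\theta+2\theta\cos(\pi/h)\ge\cos(\pi/h)$. The claim follows by induction.

Take $i=\lfloor h/2\rfloor\ge h/3$. At the end $S_i\le i\epsilon$, and $\sin(\pi i/h)\ge2i/h$. Hence
$$\cos^t(\pi/h)\le\pi\epsilon/K+\pi r/(2i)\le\pi\epsilon/K+5r/h.$$
Finally, $\cos z\ge e^{-z^2}$ for $0\le z\le\pi/4$. ∎

**Theorem 1.** *Let $n\ge10$, $3\le D<n$ and $0\le\epsilon\le K/10$. Among graphs with at most $n$ nodes and diameter at most $D$, the worst-case number of rounds needed to reach discrepancy $\epsilon$ is:*

1. *$\Omega(nD+D^2\log(K/\epsilon))$ for connected graphs, if $\epsilon>0$;*
2. *$\Omega(nD+D^2\log\min\{D,K/\epsilon\})$ for forked graphs.*

*Proof.* Lemma 4 gives $\Omega(nD)$ in both cases.

For item 1, apply Lemma 5 with $r=0$ and $h=D+1$. Since $K/\epsilon\ge10>\pi^2$, we have $\ln(K/(\pi\epsilon))\ge\frac12\ln(K/\epsilon)$.

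For item 2, we may assume that $\min\{D,K/\epsilon\}\ge1000$, since otherwise the second term is $O(nD)$. Apply Lemma 5 with $r=2$ and $h=D-1$. This graph is forked, and the lemma gives
$$t\ge(h/\pi)^2\ln\big(\min\{h,K/\epsilon\}/14\big).\qquad∎$$

### 3.2 Stars and Cycles

**Lemma 6.** *In a star, suppose that the load of the center lies between the extreme loads of the leaves. Then reaching discrepancy $\epsilon$ takes at least $\log_2(K/\epsilon)$ rounds.*

*Proof.* A round contains at most one transfer. By symmetry, let it go from a leaf $u$ to the center $c$, with $x_u>x_c$. A least loaded leaf $w$ differs from $u$ and keeps its load. The new state $x'$ satisfies $x_w\le x'_c\le x'_u$, so the hypothesis is preserved. Also $x'_u-x_w\ge(x_u-x_w)/2$, and the other leaves are unchanged. Hence at least half of the discrepancy remains. ∎

Call a state on a cycle *unimodal* if every set $\{v:x_v>\tau\}$ is an arc, possibly empty or the whole cycle. Negation preserves this property. Define
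$$\rho(x)=\min_{e\in E}\ \max_{v\notin e}|x_v|.$$
Thus $\rho(x)=0$ means that $x$ vanishes outside a single edge.

**Lemma 7.** *For every $n\ge5$ there is a constant $C_n>1$ with the following property. If $x$ is a unimodal zero-sum state on the $n$-cycle and $x'$ results from it by one fair transfer, then $x'$ is unimodal and $\rho(x)\le C_n\rho(x')$.*

*Proof.* Let $l>0$ be sent from $u$ to $v$, so that $x_u>x'_u\ge x'_v>x_v$. The arc $\{x>\tau\}$ can change only if it contains $u$ but not $v$. In that case it may lose $u$ or gain $v$, but not both. It remains an arc, so $x'$ is unimodal.

We next show that $\rho(x')=0$ implies $\rho(x)=0$. Let $x'$ have values $\pm s$ on an edge $e$ and vanish elsewhere. If $s=0$ or $e=uv$, then $\rho(x)=0$. We rule out the other two cases.

- Suppose that $e$ is disjoint from $uv$. Then $x$ has exactly two positive and two negative nodes, one of each on $e$ and on $uv$. By unimodality, the positive nodes are adjacent, and so are the negative ones. This gives a 4-cycle, contradicting $n\ge5$.
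- Suppose that $e$ and $uv$ share one node. After negating the state and exchanging the names $u,v$ if necessary, the shared node is positive in $x'$. Since $x'_u\ge x'_v$, it is $u$. The negative nodes of $x$ are then exactly the two neighbors of $u$. They do not form an arc.

The admissible pairs $(x,x')$ form a finite union of closed polyhedral cones. To see this, fix the directed edge of the transfer and a non-increasing ordering of the loads whose prefixes are arcs. Subdivide these cones so that $\rho(x)$ and $\rho(x')$ are linear on each of them. Each cone has finitely many generators. On every generator, either both functions vanish or $\rho(x')>0$. Any $C_n>1$ that bounds the finitely many ratios $\rho(x)/\rho(x')$ has the required property. ∎

**Theorem 2.** *Let $G$ be a path, a cycle or a star with $n\ge5$. There is a state from which no schedule reaches exact balance. From this state, reaching discrepancy $\epsilon$ takes $\Omega(\log(K/\epsilon))$ rounds as $K/\epsilon\to\infty$, with a constant depending on $G$.*

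*Proof.* For paths, use Lemma 5 with $r=0$. For stars, put load $K$ on one leaf and 0 elsewhere, and use Lemma 6.

For cycles, put load $K$ on one node and 0 elsewhere, and subtract the average. This state is unimodal and has $\rho=K/n$. By Lemma 7, after $t$ rounds $\rho\ge C_n^{-nt}K/n$. The discrepancy of a zero-sum state is at least $\rho$. ∎

## 4 Approximate Balancing Algorithm

The idea is to cut the tree into parts of size $O(D)$, each holding exactly its share of the total load. From then on, all parts can work in parallel.

Let $T$ be a rooted tree with $m$ nodes and depth at most $d$, where $d\ge1$. Its *trunk* $S$ consists of the nodes with more than $20d$ descendants, counting the node itself. The components of $T-S$ are the *twigs*.

Suppose that $m>400d$. Then $S$ is a subtree containing the root, and every twig has fewer than $m/20$ nodes. The nodes of $S$ without children in $S$ have disjoint sets of descendants, so there are at most $m/(20d)$ of them. Hence $|S|\le(d+1)m/(20d)\le m/10$.

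> **Algorithm 1: Reducing the deviation of $T$**
>
> If $m\le400d$, use greedy rounds. Otherwise:
> 1. Recursively reduce the deviations of the trunk and of all twigs, in parallel.
> 2. Find a union $Z$ of twigs with $|Z|\ge m/4$, and give each of these twigs the same average as $T$.
> 3. Recursively reduce the deviations of $T-Z$ and of the twigs in $Z$, in parallel.

**Lemma 8.** *There are absolute constants $\alpha,\beta$ such that, for every integer $k\ge0$, the deviation of $T$ can be reduced by a factor of $2^k$ in at most $\alpha md+\beta d^2k$ rounds.*

*Proof.* We use induction on $m$, with $d$ fixed. For $m\le400d$, one halving takes at most $17m\cdot2d$ rounds, so $\beta=13600$ suffices.

Let $m>400d$ and let the average be 0. Put
$$N=\|x\|_1>0,\qquad \tau=2^{-k}N,\qquad \sigma=\sum_{U\text{ twig}}|x(U)|.$$
Note that $|x(S)|\le\sigma\le N$.

*Step 1.* Let $j\ge0$ be the least integer with $2^{1-j}N\le\max\{\sigma,\tau/3\}$. Then $1\le j\le k+3$. The deviations of the trunk and the twigs sum to at most $2N$. Reduce each of them by a factor of $2^j$. By induction, this takes at most $\alpha md/10+\beta d^2j$ rounds. Afterwards,
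$$\|x\|_1\le2\sigma+\max\{\sigma,\tau/3\}.$$
If $\sigma\le\tau/3$, the goal is reached and we stop. Otherwise, the minimality of $j$ gives
$$\|x\|_1\le3\sigma\le2^{4-j}N.$$

*Step 2.* After negating if necessary, the twigs with positive sums have total load at least $\sigma/2$. Pack these twigs into groups, closing a group when it reaches $m/4$ nodes. This gives at most four groups, each with at most $0.3m$ nodes. One group $B$ has $x(B)\ge\sigma/8$.

The tree $T-B$ has average at most $-\sigma/(8m)$ and deviation at most $6\sigma$. Run greedy rounds on it until its discrepancy is below $\sigma/(16m)$. By Lemma 2, this takes $O(md)$ rounds. Now every load outside $B$ is below $-\sigma/(16m)$.

The twigs outside $B$ contain at least $0.6m$ nodes. Divide them into two groups $B'$ and $Z$, each with at least $m/4$ nodes. Every twig of $Z$ has a negative sum, and the tree $W=T-B'$ has $x(W)\ge\sigma/64$.

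Run greedy rounds on $W$ as long as it contains a twig of $Z$. If a round would make the sum of such a twig non-negative, interrupt it at the first moment when one of these sums is 0. Then remove from $W$ the twigs of $Z$ whose sum is 0.

The sum $x(W)$ never changes. So at the start of each round, $W$ contains both a load of at least $\sigma/(64m)$ and a negative load. By Lemma 2 with $\mu=0$, there are $O(md)$ uninterrupted rounds. There are at most $m$ interrupted ones.

*Step 3.* The tree $T-Z$ and every twig of $Z$ now have sum 0. Their deviations therefore add up to $\|x\|_1\le2^{4-j}N$. Reduce each of them by a factor of $2^{k+4-j}$. By induction, this takes at most $0.75\alpha md+\beta d^2(k+4-j)$ rounds, and it yields $\|x\|_1\le\tau$.

Whether or not we stopped after Step 1, the number of rounds is at most
$$0.85\,\alpha md+O(md)+\beta d^2(k+4).$$
The hidden constant does not depend on $\alpha$, and $d<m$. A sufficiently large $\alpha$ completes the induction. ∎

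**Theorem 3.** *On every connected graph, for continuous loads and $0<\epsilon\le K$, some schedule reaches discrepancy at most $\epsilon$ in $O(nD+D^2\log(K/\epsilon))$ rounds.*

*Proof.* Work on a breadth-first spanning tree. Lemma 8 reduces the deviation from at most $nK$ to at most $n\epsilon$ within the stated time. By Lemma 2, $O(nD)$ further greedy rounds bring the discrepancy below $\epsilon$. ∎

## 5 Exact Balancing Algorithm

In this section, $T$ is a forked tree with $m$ nodes and diameter $d$, and the state has sum 0. In particular, $T$ has at least three leaves. Put
$$R=md+d^2\log m.$$
Since $\log m\le\log d+O(m/d)$, we have $R=O(md+d^2\log d)$.

To *equalize* a subtree means to bring all its loads within $m^{-C}\|x\|_\infty$ of their average. Here $x$ is the state before the operation, and $C$ is a constant chosen large enough for the use at hand. By Theorem 3, this takes $O(R)$ rounds.

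### 5.1 Creating Reserves

Let $a$ be a leaf. A state is a *positive spike at $a$* if, for some $A>0$, all other loads lie in $[-2A,-A]$. A *negative spike* is the negation of a positive one.

**Lemma 9.** *From any non-zero state, a spike with any prescribed sign at any prescribed leaf can be reached in $O(R)$ rounds.*

*Proof.* Call a leaf $a$ *heavy* if $|x_a|\ge\|x\|_\infty/(2m^2)$. The average on $T-a$ is $-x_a/(m-1)$. So if $a$ is heavy, equalizing $T-a$ produces a spike at $a$ with the sign of $x_a$.

To obtain a heavy leaf, take a node $v$ with $|x_v|=\|x\|_\infty$. Some component $U$ of $T-v$ has $|x(U)|\ge\|x\|_\infty/m$. This component contains a leaf of $T$, and equalizing $U$ makes that leaf heavy. Thus some spike can be reached.

In a spike at $a$, every other leaf $b$ is heavy and has the opposite sign. One equalization therefore moves the spike to $b$ and reverses its sign. With three leaves available, we can get from any leaf to any leaf both in an even and in an odd number of such moves, using at most three. ∎

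**Lemma 10.** *Each of the following can be achieved from any non-zero state in $O(R)$ rounds.*

1. *For a given non-empty proper subset $U$ of the nodes, $x(U)=0$.*
2. *For a given constant $C$, a subtree $P$, and distinct nodes $a,b\notin P$ adjacent to $P$, there is $A>0$ such that $x_a\ge A$, $x_b\le-A$, and $|x_v|\le m^{-C}A$ on $P$.*

*Proof.* For item 1, reach a positive spike and then a negative spike at the same leaf. The sum $x(U)$ has opposite signs in these two states, so we can interrupt in between.

For item 2, let $U$ be the component of $T-P$ containing $a$. Since $T$ is a tree, $b\notin U$. Reach a positive spike at a leaf of $T$ in $U$, with all other loads in $[-2A',-A']$. Then
$$\|x\|_\infty\le2mA',\qquad x(P)<0,\qquad x(U\cup P)\ge A'.$$
Equalizing $U\cup P$ would make all its loads positive. Interrupt this process when $x(P)=0$. At that moment $x(U)\ge A'$. Now equalize $U$ and $P$ separately. The load of $b$ is still at most $-A'$, so $A=A'/(2m)$ has the required properties. ∎

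### 5.2 Steering a Path

**Lemma 11.** *There is an absolute constant $\gamma\ge1$ with the following property. Let $v_1,\dots,v_\ell,c$ be a path, and let $a,b$ be two further neighbors of $c$. Suppose that the loads on this path and a number $z$ have absolute values at most $M$, and that*
$$x_a\ge\gamma\ell^3M,\qquad x_b\le-\gamma\ell^3M.$$
*Then $O(\ell^2)$ rounds on these nodes can give load $z$ to $v_1$ and load 0 to $v_2,\dots,v_\ell,c$. Each of $x_a$ and $x_b$ changes by at most $\gamma\ell^3M$.*

*Proof.* **Using the reserves.** Suppose that $|x_c|\le H$, $x_a\ge3H$ and $x_b\le-3H$. Then one fair transfer of at most $2H$, from $a$ or to $b$, sets $x_c$ to any chosen value in $[-H,H]$.

We will show that $v_1,\dots,v_\ell$ can all be brought to 0 in $O(\ell^2)$ rounds if $c$ can be set at will to values of magnitude $O(\sqrt\ell M)$. This implies the lemma, as follows. Apply the statement with all values shifted by $z$, so that $v_1,\dots,v_\ell$ get load $z$. If $\ell>1$, apply it again to bring $v_2,\dots,v_\ell$ to 0. Finally, set $c$ to 0. All path loads stay in $[-H,H]$ for some $H=O(\sqrt\ell M)$, and $c$ is set $O(\ell^2)$ times. Reserves of size $\gamma\ell^3M$ therefore suffice.

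**The dynamics.** Divide $v_1,\dots,v_\ell$, in this order, into $h=\lceil\ell/2\rceil$ blocks numbered $0,\dots,h-1$. Each block has two nodes, except that block 0 has one node if $\ell$ is odd. First average the loads inside each block. Step $t=0,1,\dots$ then consists of three rounds:

1. Set $c$ to a chosen input $w_h(t)$.
2. Average over the edge $v_\ell c$ and over all edges between blocks.
3. Average inside each block.

Let $w_j(t)$ be the common load in block $j$ before step $t$, and write $\Delta f(t)=f(t+1)-f(t)$. Then
$$\Delta w_0=\kappa(w_1-w_0),\qquad 4\Delta w_j=w_{j-1}-2w_j+w_{j+1}\quad(0<j<h),\tag{1}$$
where $\kappa=1/4$ for even $\ell$ and $\kappa=1/2$ for odd $\ell$.

System (1) is equivalent to $w_j=q_j(\Delta)w_0$ for $0\le j\le h$, where
$$q_0=1,\qquad q_1=1+\zeta/\kappa,\qquad q_{j+1}=(2+4\zeta)q_j-q_{j-1}.$$
The polynomial $q_j(\zeta)$ has degree $j$, and
$$q_{j+1}-q_j=\zeta/\kappa+4\zeta(q_1+\dots+q_j).$$
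Let $q_{j,k}$ be the coefficient of $\zeta^k$ in $q_j$. Induction on $j$, using $1/\kappa\le4$ and $\sum_{i=0}^j\binom{i+k-1}{2k-2}=\binom{j+k}{2k-1}$, gives
$$0\le q_{j,k}\le4^k\binom{j+k}{2k}\le\frac{(16h^2)^k}{(2k)!}\qquad(k\le j\le h).\tag{2}$$

**The free solution.** Let $w$ be the solution with input $w_h\equiv0$, and put $y=w_0$. With this input, a step acts on the loads of $v_1,\dots,v_\ell$ as the matrix $\Pi Q\Pi$. Here $\Pi$ is the orthogonal projection that averages inside the blocks, and $Q$ averages between the blocks and halves the load of $v_\ell$. This matrix is symmetric, with eigenvalues in $[0,1]$. For $\lambda\in[0,1]$ we have $\binom{t+k}k\lambda^t(1-\lambda)^k\le1$. Therefore
$$|\Delta^ky(t)|\le\sqrt\ell M\binom{t+k}k^{-1}\le\sqrt\ell M\,\frac{k!}{h^{2k}}\qquad(t\ge h^2).\tag{3}$$

**The cut-off.** For $1\le i\le h$, let $\xi_i$ be independent and uniform on $\{1,\dots,L_i\}$, where $L_i=\lceil h^2/i^{3/2}\rceil$. Define
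$$\varphi(t)=\Pr[h^2+\xi_1+\dots+\xi_h>t].$$
Then $\varphi(t)=1$ for $t<h^2+h$, and $\varphi(t)=0$ for $t\ge5h^2$. The function $\varphi$ is a step function convolved with $h$ uniform distributions. Applying $\Delta$ to the $i$-th distribution gives a sequence of $\ell_1$-norm $2/L_i$. Hence
$$|\Delta^k\varphi|\le\prod_{i\le k}\frac2{L_i}\le\frac{2^k(k!)^{3/2}}{h^{2k}}\qquad(k\le h).\tag{4}$$

**The controlled solution.** Put $\tilde w_j=q_j(\Delta)(\varphi y)$. These sequences satisfy (1). The value $\tilde w_j(t)$ depends only on the values of $\varphi y$ at times $t,\dots,t+h$. So $\tilde w(t)=w(t)$ for $t<h^2$, in particular for $t=0$, and $\tilde w(5h^2)=0$. Thus the input $\tilde w_h$ brings all blocks to 0 in $5h^2$ steps.

It remains to bound this input. It vanishes for $t<h^2$. For $t\ge h^2$ and $k\le h$, the product rule and the bounds (3) and (4) give
$$|\Delta^k(\varphi y)(t)|=\Big|\sum_{i=0}^k\binom ki\Delta^i\varphi(t)\,\Delta^{k-i}y(t+i)\Big|\le\sqrt\ell M\,\frac{2^{k+1}(k!)^{3/2}}{h^{2k}}.$$
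By (2) and $(2k)!\ge(k!)^2$,
$$|\tilde w_h(t)|\le2\sqrt\ell M\sum_{k\ge0}\frac{32^k}{\sqrt{k!}}=O(\sqrt\ell M).\qquad∎$$

### 5.3 A Bound in Terms of the Size

**Lemma 12.** *The fork can be balanced exactly from any state in $O(1)$ rounds.*

*Proof.* List the loads in the order $(p,q,c,a,b)$, where the edges are $pq,qc,ca,cb$. If the state is non-zero, reach a negative spike at $b$ and equalize the other four nodes. After scaling, the state is as close as we wish to $(27,27,27,27,-108)$. Continue as follows.

| Operation | Approximate result |
|---|---|
| transfer 54 from $c$ to $b$ | $(27,27,-27,27,-54)$ |
| equalize $\{p,q,c\}$ | $(9,9,9,27,-54)$ |
| equalize $\{q,c,b\}$ | $(9,-12,-12,27,-12)$ |
| equalize $\{c,a,b\}$ | $(9,-12,1,1,1)$ |

The first transfer is fair because $135>2\cdot54$. Constantly many rounds make the final error smaller than $1/10$ in every coordinate.

Now send $-(x_p+x_q)$ from $c$ to $q$. This amount lies between 2 and 4, and the load difference exceeds 12, so the transfer is fair. The state becomes exactly $(r,-r,-s-t,s,t)$ for some $r,s,t>0$. Send $r$ from $p$ to $q$, then $s$ from $a$ to $c$, and then $t$ from $b$ to $c$. These transfers are fair and leave all loads at 0. ∎

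**Lemma 13.** *A forked tree with $m$ nodes can be balanced exactly from any state in $O(m^2\log m)$ rounds.*

*Proof.* For $m>5$, there is a leaf $v$ outside a fixed fork. We can bring $x_v$ to 0 by Lemma 10(1) and continue on $T-v$. Together with Lemma 12, this handles all $m$ below any fixed constant.

For large $m$, group the branches at a centroid into two subtrees $T_1,T_2$. They share one node, cover $T$, and have at most $2(m-1)/3$ edges each.

*Case 1: each $T_i$ contains a node of degree at least 3 in $T$.* Add to $T_i$ a fork centered at such a node, using Lemma 3. We obtain forked subtrees $T'_i$ whose sizes satisfy $m_i\le2m/3+5$ and $m_1+m_2\le m+9$. Achieve $x(T'_1)=0$ by Lemma 10(1), and balance $T'_1$ recursively. All loads outside $T'_2$ are now 0. So $T'_2$ has sum 0, and we balance it recursively.

*Case 2: all nodes of some $T_i$ have degree at most 2 in $T$.* Then $T_i$ is a path ending in a leaf of $T$. Extend it to a path $v_1,\dots,v_\ell,c$, where $v_1$ is that leaf and $c$ is the first node of degree at least 3. We have $\ell\ge m/3$.

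Let $a,b$ be two other neighbors of $c$. Apply Lemma 10(2) to this path with a large $C$, and then Lemma 11 with $z=0$. Delete $v_1,\dots,v_{\ell-2}$, whose loads are now 0. The remaining tree is forked, has sum 0, and has at most $2m/3+2$ nodes. Balance it recursively.

In both cases we spend $O(m^2\log m)$ rounds outside the recursive calls. The squared sizes of these calls sum to at most $(2m/3+5)(m+9)$, which is at most $0.7m^2$ for large $m$. The bound follows by induction. ∎

### 5.4 General Algorithm and Analysis

Choose a node $c$ of degree at least 3 such that two components $U_a,U_b$ of $T-c$ are paths attached to $c$ at their ends $a,b$. A deepest node of degree at least 3, with respect to any root, has this property. Let $P=T-U_a-U_b$, rooted at $c$.

Choose $X\subseteq P$ with $c\in X$ and $|X|\le m/d+1$, such that every component of $P-X$ has at most $d$ nodes. To do so, repeatedly select a deepest node with more than $d$ remaining descendants and discard its subtree. At the end, add $c$. We call the components of $P-X$ *cells*. The *top* of a cell is its highest node, and the *parent* of the cell is the parent of its top, which lies in $X$.

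The operation $\mathrm{Set}(v,z)$ applies Lemma 11 to the path from $v$ up to an ancestor that has two reserves as neighbors. It gives load $z$ to $v$ and load 0 to the rest of this path. We use two kinds.

- A *global* Set uses the ancestor $c$ and the reserves $a,b$. It takes $O(d^2)$ rounds.
- A *local* Set, for $v$ in a cell $U$, uses the parent of $U$. Its reserves are the tops of two other cells with the same parent. It takes $O(|U|^2)$ rounds.

A cell is *finished* if all its loads are 0, or if it is forked and has sum 0.

> **Algorithm 2: Exact balancing of a forked tree**
>
> 1. Apply Lemma 10(2) to $P,a,b$. Choose units so that $|x_v|\le1$ on $P$, $x_a\ge m^C$ and $x_b\le-m^C$.
> 2. Process each $p\in X$, in order of non-increasing depth. Let $U_1,\dots,U_k$ be the cells with parent $p$.
>    - If $k\ge3$, globally Set the tops of $U_1$ and $U_2$ to $4\gamma m^5$ and $-4\gamma m^5$. Using them as reserves, finish $U_3,\dots,U_k$ by local Sets.
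>    - Finish the remaining cells with parent $p$, at most two, by global Sets.
>    - If $p\ne c$, execute a global $\mathrm{Set}(p,0)$.
> 3. Balance all forked cells in parallel, by Lemma 13.
> 4. Balance the union of $U_a$, $U_b$ and a fork centered at $c$, by Lemma 13.

**Lemma 14.** *Given sufficient reserves, a cell $U$ with loads in $[-M,M]$ can be finished by at most three Sets on its nodes and $O(|U|)$ further rounds inside $U$. The targets of these Sets, and the loads in $U$ when each of them starts, lie in $[-mM,mM]$.*

*Proof.* By Lemma 3, $U$ is forked, a path, or a star.

If $U$ is forked and has top $r$, execute $\mathrm{Set}(r,-x(U-r))$.

If $U$ is a path, Set each of its ends to 0. Every node of $U$ lies between an end and the top, so all loads become 0.

If $U$ is a star with center $s$, execute $\mathrm{Set}(s,-|U|M)$. Each child $u\in U$ of $s$ with $x_u>0$ then sends $x_u$ to $s$, one child per round. These transfers are fair because $x_s\le-M$ before each of them. Next, execute $\mathrm{Set}(s,|U|M)$ and symmetrically raise the negative children to 0. Finally, execute $\mathrm{Set}(s,0)$. This also gives load 0 to the parent of $s$. ∎

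**Theorem 4.** *Every state with continuous loads on a forked graph can be balanced exactly by a schedule of $O(nD+D^2\log D)$ rounds.*

*Proof.* Assume that the state is not balanced. Run Algorithm 2 on the spanning tree of Lemma 3, so that $m=n$ and $d\le2D+3$.

*Correctness.* Processing $p$ changes only the cells with parent $p$, the node $p$, its ancestors, and $a,b$. By the order of processing, the ancestors of $p$ lie neither in previously finished cells nor among previously processed nodes of $X$. The last Set executed is global and leaves load 0 at $c$.

Hence, after Step 2, all cells are finished and all loads on $X$ are 0. After Step 3, all loads on $P$ are 0. The tree of Step 4 then has sum 0, and balancing it completes the task.

*Size of the reserves.* Outside the cell being treated and the reserves, a Set only replaces loads by 0. So when the processing of $p$ starts, the loads on its cells, on $p$, and on its ancestors lie in $[-1,1]$.

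By Lemma 14, each local Set can use Lemma 11 with $M=m$. It requires reserves of magnitude at most $\gamma m^4$ and changes them by at most that amount. There are at most $3m$ local Sets for $p$. Thus reserves of magnitude $4\gamma m^5$ suffice, and their magnitudes stay below $8\gamma m^5$.

Each global Set can therefore use $M=8\gamma m^6$. There are at most $9|X|\le9m$ global Sets. Their total demand on $a$ and $b$ is $O(m^{10})$, which is covered by a sufficiently large absolute constant $C$.

*Time.* Step 1 takes $O(md+d^2\log d)$ rounds. The global Sets take $O(|X|d^2)=O(md)$ rounds. The rest of Step 2 takes $O(\sum_U|U|^2)=O(md)$ rounds. The trees in Steps 3 and 4 have at most $2d+5$ nodes each, so these steps take $O(d^2\log d)$ rounds. ∎

**Corollary 1.** *Both bounds of Theorem 1 are tight. A connected graph with $n\ge5$ can be balanced exactly from every state with continuous loads if and only if it is not a path, a cycle or a star.*

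*Proof.* Theorem 3 matches the first bound, and the better of Theorems 3 and 4 matches the second. The characterization follows from Lemma 3 and Theorems 2 and 4. ∎

### 5.5 Discrete Version

We use Theorem 2 of [1]: from integer loads with discrepancy $K'$, the discrete single proposal algorithm reaches a 1-Balanced state in $O(nD\log(nK'/D)+nD^2)$ rounds. Its transfers are integral and fair.

**Theorem 5.** *Let $G$ be connected, with $n\ge5$ and integer loads. If $G$ is forked, some schedule with integer transfers reaches a 1-Balanced state in $O(nD\log n+nD^2)$ rounds, for every $K$. Otherwise, the worst case requires $\Omega(\log K)$ rounds as $K\to\infty$, with a constant depending on $G$.*

*Proof.* Let $G$ be forked. Take the schedule of Theorem 4 for the given state, and let $t$ be its length. Maintain an integer state $y$. Whenever the continuous schedule uses an edge $uv$ with coefficient $\theta$, send $\lfloor\theta|y_u-y_v|\rfloor$ from the endpoint that is more loaded in $y$ to the other one. This transfer is fair.

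The result of such a round differs by less than 1 in each coordinate from the result of applying the linear map of the continuous round to $y$. That map does not increase maximum-norm distances. Hence, after $t$ rounds, every load is within $t$ of the average, and the discrepancy is $O(n^2\log n)$. The algorithm of [1], executed through Lemma 1, now finishes within the stated time.

If $G$ is not forked, scale and shift the state of Theorem 2 to non-negative integers. A 1-Balanced state has discrepancy at most $D$, so that theorem applies with $\epsilon=D$. ∎

*Remark.* We do not claim that the upper bound of Theorem 5 is tight. Also, the graphs that force the $D^2$ terms in Theorem 1 have $D+1$ nodes. For forked graphs with *exactly* $n$ nodes and diameter at most $D$, our results give worst-case exact balancing time $\Theta(nD)$ when $D\ge3$ and $D\log D=O(n)$. For larger $D$, they determine it within a factor of $O(\log D)$.

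## 6 Conclusions

We have determined the worst-case cost of balancing continuous loads by fair pairwise deals. Moving the load costs $\Theta(nD)$ rounds, and each bit of precision costs $\Theta(D^2)$ more. On every connected graph with at least five nodes, other than a path, a cycle or a star, the cost of precision stops growing at $O(D^2\log D)$, and exact balance is reached. Our schedules plan their reserves globally. It remains open how little memory and coordination suffice to obtain the same effect.
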